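# SHARP CONTINUITY AND SMOOTHNESS OF MAXIMUM-ENTROPY BASIS FUNCTIONS VIA CIRCUITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the modulus of continuity of maximum-entropy basis functions at each point of their domain. For nodes $\{x^i\}_{i=1}^n$ in $\mathbb R^d$, these functions minimize the entropy relative to a non-negative prior $m(x)$, subject to the reproduction of affine functions. The continuity theorem of Sukumar and Wets requires a continuous prior; we assume only that the minimization is feasible. The modulus is expressed through finitely many ratios of monomials in the prior weights, indexed by circuits of the nodal set, and it yields a necessary and sufficient condition for continuity. We also obtain the optimal Hölder exponents for the dependence on the prior, both at a point and uniformly near a point. The second exponent can be zero. For positive $C^\infty$ priors, we characterize the boundary points near which the basis functions are $C^1$, and find their exact Hölder class there. Examples show that a smooth feasible prior with vanishing weights can produce basis functions outside $H^1$.

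**Key words.** maximum entropy, relative entropy, meshfree methods, modulus of continuity, circuits, boundary regularity

**AMS subject classifications.** 65N30, 90C25, 90C31, 62B10, 52B40

## 1. Background and formulation

Let $x^1,\dots,x^n$ be distinct nodes in $\mathbb R^d$ with convex hull $D$. A convex approximation scheme represents a function on $D$ by $u^h(x)=\sum_i p_i(x)u_i$, where the vector $p(x)$ of basis functions belongs to

$$\kappa(x)=\Big\{p\in\mathbb R^n_+\ \Big|\ \sum_{i=1}^n p_i=1,\ \sum_{i=1}^n p_ix^i=x\Big\}.\tag{1.1}$$

Maximum-entropy schemes [1, 15, 16] select the element of $\kappa(x)$ closest in relative entropy to a vector $m(x)$ of prior weights. To obtain sparse Galerkin matrices one takes compactly supported weights, so zeros of the prior must be allowed.

Arroyo and Ortiz [1] established continuity and interior smoothness for Gaussian priors. The theorem of Sukumar and Wets [17, Theorem 2.5] states that $p(\cdot)$ is continuous whenever the prior is continuous and the minimization is feasible throughout $D$. Greco and Sukumar [7] later evaluated derivatives on the boundary. They found bounded first derivatives and, for certain nodal spacings, unbounded second derivatives.

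In this paper we prove the following.

- For every feasible prior, continuous or not, $\|p(x)-p(\bar x)\|$ is comparable to an explicit function of $x$ and $m(x)$. This gives a necessary and sufficient condition for continuity at $\bar x$ (Theorem 2.6).
- The optimal Hölder exponents for the dependence on the prior, at $\bar x$ and uniformly near $\bar x$, are determined by the nodes, by $\bar x$, and by which weights vanish there (Corollary 2.7, Theorem 2.9). Under a covering condition on the supports, Lipschitz priors give Lipschitz basis functions (Corollary 2.10).
- For positive $C^\infty$ priors, the exact smoothness up to the boundary is determined by the heights of the nodes above the facets of $D$ (Theorem 3.2).

The proof in [17] passes through epi-convergence of the objective functions. That intermediate assertion can fail when weights vanish (Example 4.1). The continuity conclusion is nevertheless correct, and Theorem 2.6 includes an independent proof of it.

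### 1.1. Stability of minimum relative entropy

For a constant positive prior, continuity in $x$ is part of Birch's theorem on the moment map; see [10] for arbitrary real nodes. For lattice nodes, Straszak and Vishnoi [14] proved a square-root estimate in $x$, up to logarithms. Their constants are polynomial in the dimension for polytopes of low facet complexity, a feature that we do not pursue. Continuity of entropy projections is studied in [6], and sufficient conditions for their differentiability are given in [5]. For weights of the special form $e^{-c_i/\varepsilon}$, convergence rates as $\varepsilon\to0$ are known from entropic linear programming [2, 18].

Our main tool is Rockafellar's conformal decomposition [12]. The idea of using it to compare optimal solutions comes from the proximity theorems of [3, 8]. The circuit equations of Proposition 2.4 are known for closures of exponential families [11]. The Lipschitz bound (2.5) for a fixed weight vector can also be derived from Stewart's bound on weighted pseudoinverses [13]. We claim no novelty for these ingredients. To our knowledge, the three results listed above are new.

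### 1.2. Variational formulation

We assume that $D$ has non-empty interior, which is no loss of generality, and that $n>d+1$, since otherwise $p(\cdot)$ is affine. The Euclidean norm is $|\cdot|$, the $\ell^1$-norm is $\|\cdot\|$, and $\operatorname{supp}z=\{i\mid z_i\ne0\}$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A maximum or supremum over the empty set is $0$.

Put $Az=(\sum_i z_i,\sum_i z_ix^i)$. For an affine function $h$ on $\mathbb R^d$ write $h_i=h(x^i)$, so that $\sum_i z_ih_i=0$ whenever $Az=0$. For $\mu\in\mathbb R^n_+$ let

$$K(\mu)=\operatorname{con}\{x^i\mid\mu_i>0\},\qquad \mathcal A=\{(x,\mu)\mid x\in K(\mu)\}.$$

For $(x,\mu)\in\mathcal A$ define

$$P(x,\mu)=\operatorname*{argmin}_{p\in\kappa(x)}\ \sum_{i=1}^n p_i\ln\frac{p_i}{\mu_i}.\tag{1.2}$$

A term is $0$ if $p_i=0$, and is $\infty$ if $p_i>0=\mu_i$. The minimizer exists by compactness and is unique by strict convexity. The basis functions of a prior $m:D\to\mathbb R^n_+$ are $p(x)=P(x,m(x))$.

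We use three standard facts. Let $p=P(x,\mu)$, $I=\operatorname{supp}\mu$ and $J=\operatorname{supp}p$.

- **(F1)** $J$ consists of those $i\in I$ for which $x^i$ lies on the smallest face of $K(\mu)$ containing $x$. In particular, there is an affine $\theta$ with $\theta_i=0$ on $J$ and $\theta_i>0$ on $I\setminus J$.
- **(F2)** There is an affine $\ell$ with $p_i=\mu_ie^{\ell_i}$ for $i\in J$.
- **(F3)** If all $\mu_i>0$, $\ell$ is affine and $(\mu_ie^{\ell_i})_i\in\kappa(x)$, then this vector is $P(x,\mu)$.

The first holds because $t\ln t$ has slope $-\infty$ at $0$, so $p$ has the largest support among the elements of $\kappa(x)$ supported in $I$. The other two are the Lagrange multiplier rule and its converse for convex problems.

## 2. Modulus of continuity of the basis functions

We compare two solutions of (1.2) by moving from one to the other along finitely many directions.

**Definition 2.1** (elementary vectors and circuits). *A non-zero vector of a subspace is* elementary *if no non-zero vector of that subspace has strictly smaller support. A* circuit *is an elementary vector $g$ of $\ker A$ with $\|g\|=1$. A vector $u$* conforms *to $z$ if $u_iz_i>0$ whenever $u_i\neq0$.*

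Thus circuits are the minimal affine dependencies among the nodes. They form a finite set $\mathcal G=-\mathcal G$. Each has entries of both signs, and $|g_i|\le1/2$. Let $\gamma$ be the smallest non-zero $|g_i|$ over all circuits. Let $\chi$ be the largest Lipschitz constant, from $|\cdot|$ to $\|\cdot\|$, of the barycentric coordinates of a non-degenerate $d$-simplex whose vertices are nodes.

**Theorem 2.2** (conformal decomposition, [12]). *Every non-zero vector $z$ of a subspace of $\mathbb R^N$ is a sum of at most $N$ elementary vectors of that subspace, each conforming to $z$.*

**Corollary 2.3** (decomposition with a moving point). *If $Az=(0,v)$, then $z=w+\sum_{k=1}^{N} t_kg^k$ with $N\le n+1$, $t_k>0$, $g^k\in\mathcal G$ and $\|w\|\le\chi|v|$, where $w$ and all $g^k$ conform to $z$.*

*Proof.* Decompose $(z,1)$ in the subspace $\{(u,s)\mid Au=s(0,v)\}$ into conforming elementary vectors $(u^k,s_k)$. Then $s_k\ge0$ and $\sum_k s_k=1$. If $s_k=0$, then $u^k$ is a positive multiple of a circuit.

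If $s_k>0$, minimality implies that the nodes in $\operatorname{supp}u^k$ are affinely independent. Complete them to a $d$-simplex of nodes. Then $u^k/s_k$ is the derivative of its barycentric coordinates in the direction $v$, so $\|u^k\|\le s_k\chi|v|$. Let $w$ be the sum of these $u^k$. □

For $\mu\in\mathbb R^n_+$ and $g\in\mathcal G$ put

$$\mu^{g^+}=\prod_{g_i>0}\mu_i^{g_i},\qquad \mu^{g^-}=\prod_{g_i<0}\mu_i^{-g_i},\qquad \mu^g=\frac{\mu^{g^+}}{\mu^{g^-}}\in[0,\infty],$$

with the convention $0/0=0$.

**Proposition 2.4** (circuit equations). *If $(x,\mu)\in\mathcal A$, $p=P(x,\mu)$ and $g\in\mathcal G$, then*

$$p^{g^+}\mu^{g^-}=p^{g^-}\mu^{g^+}.\tag{2.1}$$

*Proof.* If $\operatorname{supp}g\subset J$, use (F2) and $\sum_i g_i\ell_i=0$. If $\mu_i=0$ for some $i\in\operatorname{supp}g$, then $p_i=0$ and both sides vanish. In the remaining case $\operatorname{supp}g$ lies in $I$ but not in $J$. By (F1) and $\sum_i g_i\theta_i=0$, the vector $g$ has entries of both signs outside $J$. Hence $p^{g^+}=p^{g^-}=0$. □

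For a probability vector $p$, define the *step* along $g$ by

$$\tau_g(p,\mu)=\sup\{t>0\mid p+tg\ge0,\ (p+tg)^g<\mu^g\}.\tag{2.2}$$

For positive data this is the step of an exact line search for (1.2). If $t>0$ and $z=p+tg\ge0$, then $z^{g^+}>0$. Consequently, also when some factors vanish,

$$z^g<\mu^g\iff z^{g^+}\mu^{g^-}<z^{g^-}\mu^{g^+}.\tag{2.3}$$

**Proposition 2.5** (distance to the minimizer). *Let $p\in\kappa(x)$, $(y,\mu)\in\mathcal A$, $q=P(y,\mu)$ and $\tau=\max_{g\in\mathcal G}\tau_g(p,\mu)$. Then*

$$\max\Big\{\frac{|x-y|}{\operatorname{diam}D},\ \gamma\tau\Big\}\le\|p-q\|\le\chi|x-y|+(n+1)\tau.\tag{2.4}$$

*In particular,*

$$\|P(x,\mu)-P(y,\mu)\|\le\chi|x-y|\qquad\text{for }x,y\in K(\mu).\tag{2.5}$$

*Proof.* The identity $y-x=\sum_i(q_i-p_i)(x^i-x^1)$ gives the first lower bound. Now suppose that $t>\|p-q\|/\gamma$ and $z=p+tg\ge0$. Then $z_i>q_i$ where $g_i>0$, and $z_i<q_i$ where $g_i<0$. By (2.1),

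$$z^{g^+}\mu^{g^-}\ge q^{g^+}\mu^{g^-}=q^{g^-}\mu^{g^+}\ge z^{g^-}\mu^{g^+}.$$

So (2.3) gives $\tau_g(p,\mu)\le\|p-q\|/\gamma$.

For the upper bound apply Corollary 2.3 to $q-p$. Fix $k$, write $g=g^k$, and let $z=p+tg$ with $0<t<t_k$. By conformity, $0<z_i<q_i$ where $g_i>0$, and $z_i>q_i$ where $g_i<0$. In particular $z\ge0$. Also $\mu^{g^+}>0$, because $q_i>0$ implies $\mu_i>0$. Therefore

$$z^{g^+}\mu^{g^-}\le q^{g^+}\mu^{g^-}=q^{g^-}\mu^{g^+}<z^{g^-}\mu^{g^+}.$$

Thus $t_k\le\tau$, and summation proves (2.4).

Finally, the lower bound with $y=x$ and $p=P(x,\mu)$ shows that $\tau=0$ for this $p$. The upper bound then gives (2.5). □

Our only standing hypothesis on the prior is the one needed to define $p(\cdot)$.

**Assumption 2.1** (feasibility). *The prior $m:D\to\mathbb R^n_+$ satisfies $x\in K(m(x))$ for all $x\in D$.*

For the rest of this section fix $(\bar x,\bar\mu)\in\mathcal A$, and let

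$$\bar p=P(\bar x,\bar\mu),\qquad I=\operatorname{supp}\bar\mu,\qquad J=\operatorname{supp}\bar p.$$

By (F1), $J$ is determined by $\bar x$ and $I$ without solving (1.2). Let

$$\mathcal G_J=\{g\in\mathcal G\mid g_i\ge0\text{ for all }i\notin J\}.$$

For $g\in\mathcal G_J$, set $\sigma_g=1$ if $\operatorname{supp}g\subset J$, and $\sigma_g=\sum_{i\notin J}g_i$ otherwise. Since $\bar\mu^{g^-}>0$ for these circuits, $\bar\mu^g$ is finite. Define

$$\rho(x,\mu)=|x-\bar x|+\max_{g\in\mathcal G_J}\ \min\Big\{1,\ (\mu^g-\bar\mu^g)_+^{1/\sigma_g}\Big\}.$$

We can now state the main theorem.

**Theorem 2.6** (modulus of continuity of the basis functions). *There are constants $c,C>0$, depending only on the nodes and on $(\bar x,\bar\mu)$, such that*

$$c\,\rho(x,\mu)\le\|P(x,\mu)-\bar p\|\le C\rho(x,\mu)\qquad\text{for all }(x,\mu)\in\mathcal A.\tag{2.6}$$

*Hence, for every prior with $m(\bar x)=\bar\mu$ that satisfies Assumption 2.1,*

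$$\|p(x)-p(\bar x)\|\asymp\rho(x,m(x))\qquad\text{on }D,$$

*and $p(\cdot)$ is continuous at $\bar x$ if and only if*

$$\limsup_{x\to\bar x}\ m(x)^g\le m(\bar x)^g\qquad\text{for every }g\in\mathcal G_J.\tag{2.7}$$

*In particular, $P$ is continuous on $\mathcal A$, and $p(\cdot)$ is continuous wherever $m$ is.*

*Proof.* By Proposition 2.5 it suffices to estimate the steps $\tau_g(\bar p,\mu)$. If $g\notin\mathcal G_J$, then $\bar p+tg$ has a negative entry for every $t>0$, so the step is $0$.

Let $g\in\mathcal G_J$. Put $T=\min_{g_i<0}\bar p_i/|g_i|>0$ and $\phi(t)=(\bar p+tg)^g$. Both $\bar p^{g^-}$ and $\bar\mu^{g^-}$ are positive, so (2.1) gives $\phi(0)=\bar\mu^g$. Thus $\phi$ is an increasing homeomorphism of $[0,T]$ onto $[\bar\mu^g,\infty]$, and

$$\tau_g(\bar p,\mu)=\phi^{-1}\big(\phi(0)+(\mu^g-\bar\mu^g)_+\big).$$

We claim that $(\phi(t)-\phi(0))/t^{\sigma_g}$ has a finite positive limit as $t\searrow0$. If $\operatorname{supp}g\subset J$, then $\phi(0)>0$ and $(\ln\phi)'(0)=\sum_{i\in J} g_i^2/\bar p_i>0$. Otherwise $\phi(t)$ equals $\prod_{i\notin J,\,g_i>0}(tg_i)^{g_i}$ times a function that is continuous and positive at $0$. The claim follows in both cases.

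Consequently,

$$\delta\mapsto\frac{\phi^{-1}(\phi(0)+\delta)}{\min\{1,\delta^{1/\sigma_g}\}}$$

extends to a positive continuous function on the compact interval $[0,\infty]$. It is therefore bounded above and away from zero. This proves (2.6), and (2.7) follows.

For the last assertion, $\mu\mapsto\mu^g$ is continuous at $\bar\mu$ when $g\in\mathcal G_J$, since its denominator is positive there. □

The theorem identifies the best exponent at a point. Let

$$\alpha=\min\Big\{\frac{\sum_{i\notin I}g_i}{\sum_{i\notin J}g_i}\ \Big|\ g\in\mathcal G_J,\ \operatorname{supp}g\not\subset J\Big\},\tag{2.8}$$

with $\alpha=1$ if there is no such circuit.

**Corollary 2.7** (optimal pointwise exponent). *One has $0<\alpha\le1$ and*

$$\|P(x,\mu)-\bar p\|\le C\big(|x-\bar x|+\|\mu-\bar\mu\|^\alpha\big)\qquad\text{on }\mathcal A.$$

*There is a Lipschitz prior with $m(\bar x)=\bar\mu$, satisfying Assumption 2.1, for which $\|p(x)-p(\bar x)\|\asymp|x-\bar x|^\alpha$.*

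*Proof.* Since $J\subset I$, we have $\alpha\le1$. For a circuit in (2.8), $\bar\mu^g=\phi(0)=0$. Hence $g_i>0$ for some $i\notin I$, and $\alpha>0$.

The left side of the estimate is at most $2$, so we need only consider $\mu$ near $\bar\mu$. There $\mu^g$ is smooth if $\operatorname{supp}g\subset J$. For the other circuits in $\mathcal G_J$,

$$\mu^g\le C\|\mu-\bar\mu\|^{\sum_{i\notin I}g_i}.$$

Now apply (2.6).

For the last assertion take $m_i(x)=\bar\mu_i$ for $i\in I$, and $m_i(x)=|x-\bar x|$ otherwise. All weights are positive for $x\ne\bar x$, so Assumption 2.1 holds. Direct substitution gives $\rho(x,m(x))\asymp|x-\bar x|^\alpha$. □

These constants depend on $\bar x$, and a comparison of two arbitrary points near $\bar x$ leads to a different exponent. We first measure the effect of a single weight. For a positive vector $p$ write $\pi_g=\min_{j\in\operatorname{supp}g}p_j$.

**Proposition 2.8** (sensitivity to one weight). *Let $x\in\operatorname{int}D$, let all $\mu_j>0$, and put $p=P(x,\mu)$. Obtain $\mu'$ from $\mu$ by multiplying $\mu_i$ by $e^\varepsilon$, where $|\varepsilon|\le\gamma^2$. Then, with constants depending only on the nodes,*

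$$\|P(x,\mu')-p\|\asymp|\varepsilon|\max_{g\in\mathcal G,\ g_i\ne0}\pi_g.$$

*Proof.* By (F1), $p$ is positive, and by (2.1), $(\mu')^g=p^ge^{\varepsilon g_i}$. Hence $\tau_g=\tau_g(p,\mu')$ solves $\psi(\tau_g)=(\varepsilon g_i)_+$, where $\psi(t)=\sum_j g_j\ln(1+tg_j/p_j)$ is increasing and $\psi(0)=0$.

For $0\le t\le\pi_g$ we have $p_j/2\le p_j+tg_j\le3p_j/2$. Since $\sum_j g_j^2\le1/2$,

$$\frac{2\gamma^2}{3\pi_g}\le\psi'(t)=\sum_j\frac{g_j^2}{p_j+tg_j}\le\frac1{\pi_g}.$$

As $(\varepsilon g_i)_+\le\gamma^2/2<\psi(\pi_g)$, it follows that

$$\pi_g(\varepsilon g_i)_+\le\tau_g\le\frac{3}{2\gamma^2}\,\pi_g(\varepsilon g_i)_+.$$

The assertion follows from (2.4) and $\mathcal G=-\mathcal G$. □

Let $\mathcal H$ be the polyhedral cone of affine functions $h$ with $h_j\ge0$ on $I$ and $h_j=0$ on $J$. Equivalently, $h\ge0$ on $K(\bar\mu)$ and $h(\bar x)=0$. Define

$$M=\inf\Big\{\max_{j\in\operatorname{supp}g}(h_j)_+\ \Big|\ g\in\mathcal G,\ i\in\operatorname{supp}g,\ h\in\mathcal H,\ h_i=-1\Big\},\qquad\beta=\frac{M}{1+M}.\tag{2.9}$$

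If there is no such triple $(g,i,h)$, set $M=\infty$ and $\beta=1$. Otherwise the infimum is attained, because for each pair $(g,i)$ it is the value of a linear program.

**Theorem 2.9** (optimal uniform exponent).

(a) *If $\beta>0$, there are a neighborhood $U$ of $(\bar x,\bar\mu)$ and a constant $C$ such that, for all $(x,\mu),(y,\mu')\in U\cap\mathcal A$,*

$$\|P(x,\mu)-P(y,\mu')\|\le\chi|x-y|+C\sum_{i=1}^n\big|\mu_i^\beta-(\mu_i')^\beta\big|.\tag{2.10}$$

*The sum is at most $n\|\mu-\mu'\|^\beta$.*

(b) *If $0\le\beta<1$, let $\omega\ge0$ be any function with $\omega(t)=o(t^\beta)$ as $t\searrow0$. There is a continuous prior with $m(\bar x)=\bar\mu$, satisfying Assumption 2.1, for which*

$$\frac{\|p(x)-p(y)\|}{|x-y|+\omega(\|m(x)-m(y)\|)},\qquad x\ne y,$$

*is unbounded in every neighborhood of $\bar x$.*

*Proof.* (a) By the continuity of $P$, we can choose a bounded open box $U$ about $(\bar x,\bar\mu)$ such that, on $U\cap\mathcal A$, we have $\mu_j\ge c$ for $j\in I$ and $P_j\ge c$ for $j\in J$.

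Consider first $(x,\mu)\in U$ with $x\in\operatorname{int}D$ and $\mu$ positive. Then $p=P(x,\mu)$ satisfies $p_j=\mu_je^{\ell_j}$ for all $j$, with $\ell_j\le C$ on $I$ and $|\ell_j|\le C$ on $J$. Hoffman's theorem [9] states that the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to $-\ell$ and $\mathcal H$, it gives $h\in\mathcal H$ with $|\ell_j+h_j|\le C$ for all $j$. Hence

$$p_j\le C\mu_je^{-h_j},\qquad j=1,\dots,n,$$

with $C$ independent of $(x,\mu)$.

We claim that

$$\pi_g\le C\mu_i^\beta\qquad\text{for }g\in\mathcal G,\ i\in\operatorname{supp}g.\tag{2.11}$$

If $h_i\ge0$, then $\pi_g\le p_i\le C\mu_i\le C\mu_i^\beta$. If $h_i=-s<0$, then $(g,i,h/s)$ competes in (2.9). Since $M>0$, some $j\in\operatorname{supp}g$ has $h_j\ge sM$. Using $(1-\beta)M=\beta$, we get

$$\pi_g\le p_i^\beta p_j^{1-\beta}\le C\mu_i^\beta e^{s\beta-s(1-\beta)M}=C\mu_i^\beta.$$

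This proves (2.11).

By Proposition 2.8 and (2.11), $P$ is locally Lipschitz in $\mu_i$ at such points, with $\|\partial P/\partial\mu_i\|\le C\mu_i^{\beta-1}$ wherever the derivative exists. Integrating one coordinate at a time and adding (2.5) gives (2.10) for interior points and positive weights. Such pairs are dense in $U\cap\mathcal A$, so the continuity of $P$ completes the proof.

(b) Let $(g,i,h)$ attain $M$, and note that $i\notin I$. Let $\theta$ and $\bar\ell$ be given by (F1) and (F2) at $(\bar x,\bar\mu)$. For $r,\eta>0$ and $s\ge0$ put

$$\mu_j=\begin{cases}\bar\mu_j,&j\in I,\\ \eta e^{-s(M-h_j)_+},&j\notin I,\end{cases}\qquad w_j=\mu_je^{\bar\ell_j-r\theta_j-sh_j}.$$

Let $p=w/\|w\|$ and $x=\sum_j p_jx^j$. Then $x\in\operatorname{int}D$, and $p=P(x,\mu)$ by (F3). Obtain $\mu'$ by multiplying $\mu_i$ by $e^{\gamma^2}$. We have

$$w_j=\bar p_j\ \ (j\in J),\qquad w_j\le\bar\mu_je^{\bar\ell_j-r\theta_j}\ \ (j\in I\setminus J),\qquad w_j=\eta e^{\bar\ell_j-r\theta_j-s\max\{M,h_j\}}\ \ (j\notin I).$$

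Choosing first $r$ large and then $\eta$ small therefore places $(x,\mu)$ and $(x,\mu')$ in any prescribed neighborhood of $(\bar x,\bar\mu)$, for all $s\ge0$ at once.

Fix such $r$ and $\eta$. Since $h_j\le M$ on $\operatorname{supp}g$, we have $\pi_g\ge ce^{-sM}$, whereas $\mu_i=\eta e^{-s(M+1)}$. Proposition 2.8 gives

$$\|P(x,\mu)-P(x,\mu')\|\ge c\|\mu-\mu'\|^\beta,$$

where $c$ is independent of $s$, and $\|\mu-\mu'\|\to0$ as $s\to\infty$.

For each $\nu\in\mathbb N$, carry this out in the neighborhood of radius $1/\nu$, with $s$ so large that the left side exceeds $\nu\,\omega(\|\mu-\mu'\|)$. By (2.5) we may then move the two copies of $x$ slightly. We obtain pairwise distinct points $y^\nu,\tilde y^\nu\in D\setminus\{\bar x\}$ tending to $\bar x$, and positive vectors $\mu^\nu,\tilde\mu^\nu$ tending to $\bar\mu$, such that

$$\|P(y^\nu,\mu^\nu)-P(\tilde y^\nu,\tilde\mu^\nu)\|>\nu\big(|y^\nu-\tilde y^\nu|+\omega(\|\mu^\nu-\tilde\mu^\nu\|)\big).$$

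The assignments $\bar x\mapsto\bar\mu$, $y^\nu\mapsto\mu^\nu$, $\tilde y^\nu\mapsto\tilde\mu^\nu$ define a continuous map on a compact set $E$. Extend it by Tietze's theorem to a continuous map $\mathbb R^d\to\mathbb R^n_+$, and add $\operatorname{dist}(\cdot,E)$ to each component. The resulting prior is positive away from $\bar x$ and has the required properties. □

When $\beta=0$, part (b) rules out every modulus of continuity. The following condition prevents any loss.

**Corollary 2.10** (Lipschitz basis functions). *Suppose that $m$ is continuous and that, for each $x\in D$, the set $K(m(x))$ is a neighborhood of $x$ relative to $D$. Then*

$$\|p(x)-p(y)\|\le C\big(|x-y|+\|m(x)-m(y)\|\big)\qquad\text{for all }x,y\in D.$$

*Proof.* Fix $\bar x\in D$ and take $\bar\mu=m(\bar x)$. Each $h\in\mathcal H$ vanishes at $\bar x$ and is non-negative near $\bar x$ in $D$. By convexity it is non-negative on $D$, so $\beta=1$. Theorem 2.9(a) gives the estimate near $\bar x$. By compactness it holds whenever $|x-y|$ is less than some $\delta>0$. For the remaining pairs use $\|p(x)-p(y)\|\le2$. □

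The covering condition holds, for example, if the nodes admit a triangulation of $D$ such that each $m_i$ is positive on all closed simplices with vertex $x^i$.

## 3. Smoothness of the basis functions up to the boundary

For positive smooth priors, Corollary 2.10 gives Lipschitz continuity on $D$. We now determine how much more is true.

For non-integer $s$, the class $C^s$ consists of the functions whose derivatives of order $\lfloor s\rfloor$ are Hölder continuous with exponent $s-\lfloor s\rfloor$. We say that $p(\cdot)$ is $C^s$ *near* $\bar x$ if it agrees on $D$ with a $C^s$ map defined on a neighborhood of $\bar x$ in $\mathbb R^d$, and likewise for $C^1$ and $C^\infty$.

**Definition 3.1** (heights and regular points). *The* height *above a facet of $D$ is the affine function that vanishes on the facet, is non-negative on $D$, and has smallest positive nodal value $1$. Let $G_1,\dots,G_r$ be the facets containing $\bar x$, with heights $h^1,\dots,h^r$. The point $\bar x$ is* regular *if there are nodes $x^{b_1},\dots,x^{b_r}$ with $h^k(x^{b_j})=\delta_{kj}$. Let $s(\bar x)$ be the smallest non-integer among the numbers $h^k_i$, or $\infty$ if all are integers.*

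Note that $s(\bar x)>1$. Interior points of $D$ and relative interior points of facets are always regular.

**Theorem 3.2** (exact smoothness of the basis functions). *Let all weights $m_i$ be positive and $C^\infty$ in a neighborhood of $\bar x\in D$, and put $s=s(\bar x)$.*

(a) *If $\bar x$ is regular, then $p(\cdot)$ is $C^s$ near $\bar x$. If $s<\infty$, it is not $C^{s'}$ near $\bar x$ for any $s'>s$. Moreover, for $x\in D$ near $\bar x$,*

$$p_i(x)\asymp\prod_{k=1}^r h^k(x)^{h^k_i},\qquad\text{with }0^0=1.\tag{3.1}$$

(b) *If $\bar x$ is not regular, then $p(\cdot)$ is not $C^1$ near $\bar x$.*

*Proof.* (a) Let $F$ be the smallest face of $D$ containing $\bar x$, and let $J$ index the nodes on $F$. The affine hull of $F$ is $\{h^1=\dots=h^r=0\}$. Choose $B\subset J$ indexing an affine basis of it. These nodes, together with $x^{b_1},\dots,x^{b_r}$, span a $d$-simplex. Its barycentric coordinates are $h^1,\dots,h^r$ and certain affine functions $\lambda^l$, $l\in B$.

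Write $[t]^a=t^a$ for integers $a\ge0$, and $[t]^a=|t|^a$ otherwise. For $u\in\mathbb R^B$ and $t\in\mathbb R^r$ put

$$w_i(x,u,t)=m_i(x)\exp\Big(\sum_{l\in B}u_l\lambda^l_i\Big)\prod_{k=1}^r[t_k]^{h^k_i}.$$

These functions are $C^s$. The equation $Aw=(1,x)$ is equivalent to

$$\sum_i w_i\lambda^l_i=\lambda^l(x)\quad(l\in B),\qquad\sum_i w_ih^k_i=h^k(x)\quad(1\le k\le r).\tag{3.2}$$

By (F1) and (F2), there is $\bar u$ with $w(\bar x,\bar u,0)=p(\bar x)$, so $(\bar x,\bar u,0)$ solves (3.2).

We examine the Jacobian with respect to $(u,t)$ at this point. The $u$-derivative of the first group of equations is the matrix $\sum_{i\in J}p_i(\bar x)\lambda^l_i\lambda^{l'}_i$. It is positive definite because $B\subset J$. The $u$-derivative of the second group is zero.

Every positive height of a node is at least $1$. Hence $\partial w_i/\partial t_j$ vanishes at $t=0$ unless $h^k_i=\delta_{kj}$ for all $k$, in which case it is positive. This case occurs for $i=b_j$. The $t$-derivative of the second group is therefore diagonal with positive diagonal entries.

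The Jacobian is thus invertible, and the implicit function theorem gives a $C^1$ solution $(u(x),t(x))$ near $\bar x$. Differentiating (3.2) and arguing inductively shows that the solution is $C^s$.

Factoring out $t_k$ in the second group gives $h^k(x)=t_k(x)R_k(x)$, where $R_k$ is continuous and $R_k(\bar x)>0$. Thus $t_k(x)\asymp h^k(x)$ on $D$ near $\bar x$. At interior points all $t_k$ are positive, and (F3) yields

$$p(x)=w(x,u(x),t(x)).$$

By Theorem 2.6 this identity extends to the boundary. It proves that $p(\cdot)$ is $C^s$ and that (3.1) holds.

Now suppose $s<\infty$, and choose $i,k$ with $h^k_i=s$. Take $y\in D$ near $\bar x$ with $h^k(y)=0$ and $h^j(y)>0$ for $j\ne k$. By (3.1),

$$f(\delta)=p_i\big(y+\delta(x^{b_k}-\bar x)\big)\asymp\delta^s\qquad\text{as }\delta\searrow0.$$

If $f$ were $C^{s'}$ with $s<s'<\lfloor s\rfloor+1$, it would equal a polynomial of degree at most $\lfloor s\rfloor$ plus $O(\delta^{s'})$. The upper bound on $f$ forces this polynomial to vanish, and the lower bound then gives a contradiction.

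(b) Suppose that $p(\cdot)$ is $C^1$ near $\bar x$, and fix $k$. If $x^i\notin G_k$, then $p_i$ vanishes on $G_k$. Hence $\nabla p_i=c_i\nabla h^k$ on $G_k$ near $\bar x$, with $c_i$ continuous.

Relative interior points of $G_k$ are regular, and (3.1) at those points shows that $c_i=0$ when $h^k_i>1$. By continuity this also holds at $\bar x$. Differentiating $\sum_i p_i(x)h^k_i=h^k(x)$ now gives

$$\sum_{i:\ h^k_i=1}c_i(\bar x)=1.$$

Choose $b_k$ with $h^k_{b_k}=1$ and $c_{b_k}(\bar x)\ne0$. If $x^{b_k}\notin G_j$ for some $j\ne k$, then the non-zero vector $\nabla p_{b_k}(\bar x)$ is normal to both $G_k$ and $G_j$. This is impossible for distinct facets through $\bar x$. Hence $h^j(x^{b_k})=\delta_{jk}$ for all $j$ and $k$, so $\bar x$ is regular. □

The sufficient condition for $C^\infty$ smoothness in (a) corresponds to the classical condition for smooth toric manifolds [4]. In one dimension, (a) is the exact form of the dependence on nodal spacing observed in [7].

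## 4. Closed-form examples

We illustrate the results with two examples on an interval and one in the plane.

**Example 4.1** (smooth priors with $\beta=0$). Take the nodes $0,1,2$, with $\bar x=0$ and $\bar\mu=(1,0,0)$. The circuits are $\pm(1,-2,1)/4$. Here $\mathcal G_J=\emptyset$, so $\alpha=1$. The choice $h(x)=-x$ in (2.9) gives $\beta=0$.

First let $m(x)=(1,e^{-1/x^2},e^{-1/x^2})$, with $m(0)=\bar\mu$. This prior satisfies all hypotheses of [17]. For $x>0$, every $p\in\kappa(x)$ has $p_2+p_3\ge x/2$, and hence

$$\sum_i p_i\ln\frac{p_i}{m_i(x)}\ge-\ln3+\frac1{2x}.$$

The right side tends to $\infty$ as $x\searrow0$, whereas the minimum at $x=0$ is $0$. So the epi-convergence asserted in [17, Theorem 2.5] fails, although $p(\cdot)$ is continuous.

Next we show that smoothness of the prior does not by itself give any uniform modulus. Let $u:(0,\infty)\to[1/8,3/8]$ be smooth. For $0<x<1$ put

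$$q(x)=\big(1-x+xu(x),\ x-2xu(x),\ xu(x)\big)\in\kappa(x).$$

Choose a positive smooth function $v$ on $(0,\infty)$ that equals $\sqrt{q_1q_3}/q_2$ on $(0,1/2]$.

Let $\zeta_k\ge0$ be smooth functions with compact support in $(0,\infty)$ and no common zero there. Choose $\varepsilon_k>0$ so that $\varepsilon_k\zeta_k$ and $\varepsilon_k\zeta_kv$ have $C^k$-norm at most $2^{-k}$, and put $\zeta=\sum_k\varepsilon_k\zeta_k$. Then $m=(1,\zeta,(\zeta v)^2)$ is $C^\infty$ on $\mathbb R$ and satisfies Assumption 2.1. On $(0,1/2]$ we have $m_1m_3/m_2^2=q_1q_3/q_2^2$, so $p=q$ there by (F3).

For $k\ge3$, let $u$ equal $1/8$ at $1/k$ and $3/8$ at $1/k+\delta_k$, where the $\delta_k>0$ are as small as we please. Then

$$p_3(1/k+\delta_k)-p_3(1/k)\ge\frac1{4k}.$$

Thus $p_3$ has unbounded variation, and in particular $p_3\notin H^1(D)$. It can also be made to violate any prescribed modulus of continuity.

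**Example 4.2** (the quartic prior). The compactly supported $C^2$ prior used in [17] is $m_i(x)=(1-r)_+^3(1+3r)$ with $r=|x-x^i|$. Take the nodes $-a,0,1$, where $0<a<1$. Assumption 2.1 holds.

At $\bar x=0$ we have $I=\{1,2\}$ and $J=\{2\}$. The only circuit in $\mathcal G_J$ is a positive multiple of $(1,-1-a,a)$, and $\alpha=\beta=a/(1+a)$. Since $m_3(x)\asymp x^3$ as $x\searrow0$, Theorem 2.6 gives

$$\|p(x)-p(0)\|\asymp x+x^{3a/(1+a)}.$$

So $p(\cdot)$ is not Lipschitz if $a<1/2$. A function in $H^1$ on an interval has increments $o(x^{1/2})$, so $p(\cdot)\notin H^1(D)$ if $a\le1/5$. Any enlargement of the support radius restores Lipschitz continuity, by Corollary 2.10.

**Example 4.3** (polygons). Let the nodes be the vertices of a regular $n$-gon, $n\ge4$, with a uniform or Gaussian prior. The distances of the successive vertices from the line through an edge are proportional to $\sin(j\pi/n)\sin((j+1)\pi/n)$, $j=0,1,\dots$. Both vertices adjacent to the edge have height $1$, so every boundary point is regular. For $n\ge5$ the next height is $1+2\cos(2\pi/n)$.

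By Theorem 3.2, the basis functions are $C^\infty$ up to the boundary for the square and the hexagon. For every other $n\ge5$, the exact class of $p(\cdot)$ near each boundary point is $C^s$ with

$$s=1+2\cos(2\pi/n).$$

For the regular pentagon plotted in [17], this is $s=(1+\sqrt5)/2$.

In contrast, a convex quadrilateral that is not a parallelogram has an edge above which the other two vertices have different heights. The endpoint of that edge adjacent to the higher vertex is not regular. Near it, $p(\cdot)$ is Lipschitz but not $C^1$, for every positive $C^\infty$ prior.
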